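# The Bohnenblust–Hille Inequality on Arbitrary Product Spaces and the Soft Sparsity of Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that soft sparsity, usually postulated in the analysis of $\ell_p$-norm multiple kernel learning, can be derived from boundedness. Our main results concern bounded functions with interactions of order at most $d$ on an arbitrary product probability space. We establish a sharp Bohnenblust–Hille inequality for their ANOVA components. We also show that reading $O(1/\varepsilon)$ coordinates in $d$ adaptive rounds determines such a function up to squared error $\varepsilon$, even for weakly dependent inputs. The constants depend neither on the number of inputs nor on the spaces they live in, and no smoothness is assumed. For independent inputs, it follows that every bounded function in the unit ball of the sum kernel is softly sparse with exponent $2d/(d+1)$. We deduce excess risk bounds that are logarithmic in the number of kernels, and match them from below up to logarithmic factors.

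**Keywords:** multiple kernel learning, soft sparsity, Bohnenblust–Hille inequality, junta theorems, Hoeffding decomposition

## 1 Introduction

In sequence analysis, genetics and other data-rich applications, predictors are often assembled from many kernels, each of which inspects only a few inputs. With $N$ inputs and one kernel $k_S$ for every set $S$ of at most $d$ of them, the number $M$ of kernels soon overtakes the sample size $n$. *Multiple kernel learning* (MKL; Lanckriet et al., 2004) lets the data weight the kernels. Confining the weights to an $\ell_q$ ball (Kloft et al., 2011) amounts to using the class

$$H_{p,D}=\Big\{f=\sum_S f_S\ \Big|\ \Big(\sum_S\|f_S\|_{\mathcal H_S}^p\Big)^{1/p}\le D\Big\},\qquad p=\frac{2q}{q+1},\tag{1}$$

where $\mathcal H_S$ is the reproducing kernel Hilbert space of $k_S$. We write $H_p=H_{p,1}$. Thus $H_2$ is the unit ball of the unweighted sum kernel.

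Kloft and Blanchard (2011) computed the local Rademacher complexity of (1) for uncorrelated kernels. When the eigenvalues decay like $j^{-\alpha}$, their excess risk bound for fixed $p\in(1,2]$ has order

$$M^{1-\frac{2}{p(1+\alpha)}}\,n^{-\frac{\alpha}{1+\alpha}}.\tag{2}$$

They explain the empirical success of intermediate values of $p$ by *soft sparsity*, a polynomial decay of the ordered components of the Bayes function. As they point out, this explanation depends on what the truth looks like, and the decay is a modelling assumption. Bounds that are logarithmic in $M$ likewise assume exact or approximate sparsity (Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Yuan and Zhou, 2016).

We derive soft sparsity from another feature of their setting: the labels lie in $[-1,1]$, and hence so does the regression function. The clue is the exponent in (1). At $q=d$ it is the exponent of Littlewood (1930) and Bohnenblust and Hille (1931). The coefficients of a bounded polynomial of degree $d$ on $\{-1,1\}^N$ have bounded $\ell_{2d/(d+1)}$ norm (Blei, 2001; Defant et al., 2019). Such a polynomial is also close to a *junta*, a function of boundedly many variables (Dinur et al., 2007). Eskenazis and Ivanisvili (2022) discovered that the first fact permits learning from $O(\log N)$ examples.

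Kernels, however, act on strings, graphs and continuous variables, and on such spaces both facts fail. Let $x_0$ be uniform on $[0,1]$, cut $[0,1]$ into $K$ equal cells, and let $\chi_b$ equal $\pm1$ on the two halves of cell $b$ and zero elsewhere. With independent signs $x_1,\dots,x_K$, the function

$$f(x)=\sum_{b=1}^K\chi_b(x_0)\,x_b\tag{3}$$

is bounded by one and has only pairwise interactions. Yet its variance is spread evenly over $K$ components. Accordingly, the known extensions to finite alphabets have constants that grow with the alphabet (Becker et al., 2025; Defant et al., 2026; Slote and Volberg, 2026). We determine what remains true on every product space.

**Outline of the contributions.**

- A factorization inequality is proved for bounded functions of order $d$ (Theorem 3). It yields a Bohnenblust–Hille inequality on arbitrary product spaces (Corollary 4), all of whose exponents are optimal (Proposition 6).
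- An adaptive junta theorem is proved, with optimal dependence on the accuracy and with a spectral gap in place of independence (Theorem 5).
- The minimax excess risk for bounded labels is determined up to logarithmic factors for $2d/(d+1)\le p\le2$ (Theorems 7 and 9). The rate (2) stops growing polynomially in $M$ at an explicit threshold. Without any eigenvalue assumption, ordinary $\ell_1$-norm MKL is optimal on $H_2$ (Proposition 10).

**Notation.** Let $\mu=\mu_1\otimes\cdots\otimes\mu_N$ be a product of arbitrary probability measures, with $N\ge d\ge1$. Expectations and the norms $\|\cdot\|_2,\|\cdot\|_\infty$ refer to $\mu$ unless indicated otherwise. The operator $E_i$ integrates out coordinate $i$. Put $E_S=\prod_{i\in S}E_i$ and $\Delta_S=\prod_{i\in S}(I-E_i)$. The ANOVA, or Hoeffding, components $f_S=\Delta_SE_{S^c}f$ are orthogonal and sum to $f$. We say that $f$ has *order* $d$ if $f_S=0$ for $|S|>d$. Sums over sets run over sets of size at most $d$, and $p_d=2d/(d+1)$. We use $0/0=0$.

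Each kernel $k_S$ is measurable, depends only on the coordinates in $S$, satisfies $k_S(x,x)\le1$, and has separable $\mathcal H_S$. It is *centered*: $E_ig=0$ for all $g\in\mathcal H_S$ and $i\in S$. We take $k_\emptyset=1$. Products of centered univariate kernels are the standard example. The summands in (1) are then the ANOVA components, and under $\mu$ the kernels satisfy the no-correlation Assumption (U) of Kloft and Blanchard.

For the risk bounds, fix $\alpha\ge1$ and $c_0\ge1$ such that the eigenvalues of every $k_S$ satisfy

$$\sum_j\min\big(1,\lambda_j^{(S)}/\lambda\big)\le c_0\lambda^{-1/\alpha}\qquad(\lambda>0).\tag{4}$$

This always holds with $\alpha=c_0=1$. For $\alpha>1$ it follows from a uniform decay $\lambda_j^{(S)}=O(j^{-\alpha})$. Constants $C,c$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\alpha,c_0$.

## 2 Square Functions of Bounded ANOVA Models

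Throughout this section and the next, $f$ has order $d$ and $\|f\|_\infty\le1$. For a nonempty set $A$ define

$$\rho_A(x)=\Big(\sum_{S\supseteq A}f_S(x)^2\Big)^{1/2},\qquad v_A=\operatorname*{ess\,sup}\mathbb E[\rho_A\mid x_A].$$

We write $\rho_i,v_i$ for singletons and put $L=64^d$. Part (a) of the next lemma is the classical mixed-norm argument of Littlewood, applied at a fixed point $x$. Part (b) uses boundedness at atypical points.

**Lemma 1 (Square function bounds).**

(a) *Almost surely, $\sum_i\rho_i\le32^d$.*

(b) *For pairwise disjoint nonempty sets $A_1,A_2,\dots$, we have $\sum_jv_{A_j}\le L$.*

**Proof.** Consider the polynomial

$$F_x(z)=\sum_Sf_S(x)\prod_{i\in S}z_i=\prod_i\big(z_iI+(1-z_i)E_i\big)f(x).$$

For almost every $x$ it has degree at most $d$ and is bounded by one on $[0,1]^N$. By Chebyshev's extremal inequality, a univariate polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $(2t)^d$ on $[-t,t]$ for $t\ge1$. Applied along lines through the center of the cube, this gives $|F_x|\le10^d$ on $[-2,2]^N$.

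Fix $z\in\{-1,1\}^N$ and let $u_i=\operatorname{sign}\partial_iF_x(z)$. Bernstein's inequality for the derivative of $t\mapsto F_x(z+tu)$ at zero gives $\sum_i|\partial_iF_x(z)|\le d10^d$. For uniformly random $z$, the polynomial $\partial_iF_x$ has degree at most $d-1$ and $L_2$ norm $\rho_i(x)$. Its $L_2$ norm is at most $e^{d-1}$ times its $L_1$ norm (O'Donnell, 2014, Theorem 9.22). Hence $\sum_i\rho_i(x)\le de^{d-1}10^d\le32^d$.

For (b), select each $A_j$ independently with probability $1/2$, and let $U$ be the union of the selected sets. Put

$$\rho_j^U=\Big(\sum_{S:\,S\cap U=A_j}f_S^2\Big)^{1/2}.$$

We have $\rho_j^U\le\rho_i$ for any $i\in A_j$, so (a) gives $\sum_j\mathbb E[\rho_j^U\mid x_U]\le32^d$. The $j$th summand depends only on $x_{A_j}$. The summands are therefore independent, and their essential suprema also sum to at most $32^d$.

Every $S\supseteq A_j$ satisfies $S\cap U=A_j$ with probability at least $2^{-d}$. Jensen's inequality for the Euclidean norm thus gives $\mathbb E_U\rho_j^U\ge2^{-d}\rho_{A_j}$. Averaging over $U$ proves (b). ∎

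Lemma 1 controls first moments of the square functions, whereas we need second moments. On a general space these are not comparable. The next lemma compares them when no larger set of variables carries too much conditional mass. Conditions of this type appear in Kim and Vu (2000) and Giné et al. (2000).

**Lemma 2 (Second moment).** *Fix a nonempty set $A$ and $\tau>0$. For $S\supseteq A$, let $y_S$ be a function of $x_S$ with $0\le y_S\le f_S^2$. Suppose that whenever $A\subsetneq B\subseteq S$,*

$$\sum_{T\supseteq B}\mathbb E[y_T\mid x_B]\le\tau^2\quad\text{almost surely on }\{y_S>0\}.$$

*Then $Z=\sum_{S\supseteq A}y_S$ and $\zeta=\mathbb E[Z\mid x_A]$ satisfy*

$$\mathbb E[Z^2\mid x_A]\le\zeta(\zeta+2^d\tau^2),\qquad \zeta\le v_A(v_A+2^{d/2}\tau).$$

**Proof.** Expand $Z^2=\sum_{S,T}y_Sy_T$ and use $\mathbb E[y_T\mid x_S]=\mathbb E[y_T\mid x_{S\cap T}]$. Pairs with $S\cap T=A$ contribute at most $\zeta^2$. For fixed $S$ and $A\subsetneq B\subseteq S$, the pairs with $S\cap T=B$ contribute at most $\tau^2\mathbb E[y_S\mid x_A]$. There are at most $2^d$ choices of $B$, which proves the first bound.

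Since $Z^{1/2}\le\rho_A$, Hölder's inequality gives

$$\zeta^3\le\mathbb E[Z^{1/2}\mid x_A]^2\,\mathbb E[Z^2\mid x_A]\le v_A^2\,\zeta(\zeta+2^d\tau^2).$$

Solving for $\zeta$ gives the second bound. ∎

## 3 The Soft Sparsity of Bounded Functions

Set $C_d=2^{13d+6}$. Our first result holds on every product space.

**Theorem 3 (Factorization).** *There are numbers $\pi_i\ge0$ with $\sum_i\pi_i\le1$ such that*

$$\sum_{S\ne\emptyset}\mathbb E\,\frac{f_S^2}{\min_{i\in S}\pi_i+|f_S|^{2/d}}\le C_d.\tag{5}$$

**Corollary 4 (Bohnenblust–Hille inequality).** *Let $R^2=\sum_{S\ne\emptyset}\|f_S\|_\infty^2$. There are weights $\theta_S\ge0$ with $\|\theta\|_d\le2+R^{2/d}$ and $\sum_{S\neq\emptyset}\|f_S\|_2^2/\theta_S\le C_d$. Consequently,*

$$\Big(\sum_{S\ne\emptyset}\|f_S\|_2^{\frac{2d}{d+1}}\Big)^{\frac{d+1}{d}}\le C_d\,(2+R^{2/d}).\tag{6}$$

When $R$ is large, as in (3), no small fixed set of variables need suffice. We show that a small *adaptively chosen* set always does. Here the input distribution $P$ need not be a product.

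**Assumption (G) (spectral gap).** *The distribution $P$ has a positive density with respect to $\mu$, and there is $\kappa\ge1$ with the following property. For every set $Q$ of coordinates and almost every $x_Q$, the conditional law $P'$ of the remaining coordinates satisfies, for all bounded $g$,*

$$\operatorname{Var}_{P'}(g)\le\kappa\sum_{i\notin Q}\int E_i(g-E_ig)^2\,dP'.$$

For $P=\mu$ this is the Efron–Stein inequality, with $\kappa=1$. It also holds, with $\kappa$ independent of $N$, for positive Gibbs measures that satisfy Dobrushin's condition uniformly and have uniformly bounded single-site conditional densities (Wu, 2006).

**Theorem 5 (Adaptive junta theorem).** *Assume (G). For every integer $s\ge1$ there is a procedure with $d$ rounds, each of which reads at most $s$ coordinates chosen from the values seen so far, whose output $\tilde f$ satisfies*

$$\|f-\tilde f\|_{L_2(P)}^2\le C\kappa^d/s.$$

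*The constant depends only on $d$. If $P=\mu$, then $\tilde f(x)=\sum_{S\subseteq Q(x)}f_S(x)$, where $Q(x)$ is the set of coordinates read.*

**Remark 1.** On the uniform discrete cube, $\|f_S\|_\infty=\|f_S\|_2$, so $R\le1$ and (6) is the classical inequality. We also have $R\le1$ for every $f\in H_2$, because $\|f_S\|_\infty\le\|f_S\|_{\mathcal H_S}$. Corollary 4 then has the form of $\ell_q$-norm kernel weighting with $q=d$. The $m$th largest $L_2$ norm of a component is at most $Cm^{-1/p_d}$. If $\mathcal S_m$ indexes the $m$ largest components, it follows that

$$\sum_{S\notin\mathcal S_m}\|f_S\|_2^2\le Cm^{-(2-p_d)/p_d}=Cm^{-1/d}\qquad(f\in H_2,\ \|f\|_\infty\le1).\tag{7}$$

**Remark 2.** Theorem 3 also locates the interactions. The set $V=\{i:\pi_i>1/s\}$ has at most $s$ elements. The components with $S\not\subseteq V$ and $\|f_S\|_\infty^2\le s^{-d}$ have total variance at most $2C_d/s$. Apart from at most $R^2s^d$ exceptions, the interactions that matter are therefore those among $s$ variables.

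**Remark 3.** The rate $1/s$ in Theorem 5 is optimal. For the average of $2ds$ independent signs, reading $ds$ of them leaves conditional variance $1/(4ds)$. Example (3) shows that adaptivity is necessary.

**Proof of Theorem 3 and Corollary 4.** We bound the mass of the small components at each scale and then integrate over the scales.

*Step 1: Truncation at scale $\varepsilon$.* Fix $\varepsilon>0$. For nonempty $S$ put

$$y_S=f_S^2\,\mathbf 1\Big\{\min_{i\in S}v_i\le\varepsilon,\ \ f_S^2\le\Big(\frac{\varepsilon}{2L}\Big)^d\Big\},$$

and let

$$\mathcal E=\sum_{S\neq\emptyset}\mathbb Ey_S,\qquad \Gamma=\sum_i\mathbb E\min(\rho_i^2,\varepsilon^2).$$

We claim that

$$\mathcal E\le2^{d+4}\,\Gamma.\tag{8}$$

Call a set $B$ with $|B|\ge2$ *heavy* at $x$ if $\sum_{T\supseteq B}\mathbb E[y_T\mid x_B]>\varepsilon^2$. Write $y_S=y_S'+y_S''$, where $y_S'=y_S$ if $S$ contains no heavy set and $y_S'=0$ otherwise. Both parts are functions of $x_S$.

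*Step 2: Components without a heavy subset.* Fix $i$ with $v_i\le\varepsilon$ and let $Z=\sum_{S\ni i}y_S'$. Lemma 2 applies with $A=\{i\}$ and $\tau=\varepsilon$, and gives

$$\mathbb EZ^2\le(1+2^{d/2}+2^d)\,\varepsilon^2\,\mathbb EZ\le2^{d+2}\varepsilon^2\,\mathbb EZ.$$

For every $a>0$ we have $Z\le\min(Z,a)+Z^2/(4a)$. Taking $a=2^{d+1}\varepsilon^2$ and using $Z\le\rho_i^2$, we obtain

$$\mathbb EZ\le2\,\mathbb E\min(Z,a)\le2^{d+2}\,\mathbb E\min(\rho_i^2,\varepsilon^2).$$

Every $S$ with $y_S\not\equiv0$ contains such an $i$. Hence $\sum_S\mathbb Ey_S'\le2^{d+2}\Gamma$.

*Step 3: Components with a heavy subset.* There are none if $d=1$, so let $d\ge2$. The random set $W=\{i:\rho_i(x)>\varepsilon\}$ has at most $L/\varepsilon$ elements by Lemma 1(a). The sets not contained in $W$ contribute

$$\mathbb E\sum_{S\not\subseteq W}y_S''\le\mathbb E\sum_{i\notin W}\rho_i^2\le\Gamma.$$

By Markov's inequality, the expected number of heavy sets is at most

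$$\varepsilon^{-2}\sum_{|B|\ge2}\sum_{T\supseteq B}\mathbb Ey_T\le2^d\mathcal E/\varepsilon^2.$$

A heavy set has at least two elements, so it has at most $(L/\varepsilon)^{d-2}$ supersets of size at most $d$ inside $W$. Each of them contributes at most $(\varepsilon/2L)^d$. Therefore

$$\mathbb E\sum_{S\subseteq W}y_S''\le\frac{2^d\mathcal E}{\varepsilon^2}\Big(\frac L\varepsilon\Big)^{d-2}\Big(\frac\varepsilon{2L}\Big)^d=\frac{\mathcal E}{L^2}\le\frac{\mathcal E}2.$$

Altogether $\mathcal E\le(2^{d+2}+1)\Gamma+\mathcal E/2$, which proves (8).

*Step 4: Integration over the scales.* Integrate (8) against $\varepsilon^{-2}d\varepsilon$ on $(0,\infty)$. Since $\int_0^\infty\min(\rho^2,\varepsilon^2)\varepsilon^{-2}d\varepsilon=2\rho$, Lemma 1(a) gives

$$\sum_{S\neq\emptyset}\mathbb E\,\frac{f_S^2}{\max\big(\min_{i\in S}v_i,\ 2L|f_S|^{2/d}\big)}\le2^{d+5}L.$$

Set $\pi_i=v_i/L$. Then $\sum_i\pi_i\le1$ by Lemma 1(b), and (5) follows with constant $2^{d+6}L^2=C_d$.

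*Proof of the corollary.* Take $\theta_S=\min_{i\in S}\pi_i+\|f_S\|_\infty^{2/d}$. Because $|S|\le d$,

$$\sum_{S\ne\emptyset}\big(\min_{i\in S}\pi_i\big)^d\le\sum_{S\ne\emptyset}\prod_{i\in S}\pi_i\le e-1.$$

Hence $\|\theta\|_d\le2+R^{2/d}$. By Hölder's inequality, the left side of (6) is at most $\|\theta\|_d\sum_{S\ne\emptyset}\|f_S\|_2^2/\theta_S$, and the last sum is at most $C_d$ by (5). ∎

**Proof of Theorem 5.** We first find a small set of variables that meets almost all interactions. Each round then lowers the effective order by one. The use of a maximal disjoint family follows the Nisan–Smolensky construction of decision trees for Boolean functions (see Buhrman and de Wolf, 2002).

*Step 1: A small hitting set.* We claim that there is a set $V$ with $|V|\le s$ and

$$\sum_{S\ne\emptyset,\ S\cap V=\emptyset}\|f_S\|_2^2\le dC_d/s.\tag{9}$$

Let $\varepsilon=dL/s$. Scanning the sets in a fixed order, choose a maximal disjoint family of sets $A$ with $v_A>\varepsilon$, and let $V$ be its union. Lemma 1(b) gives $|V|\le dL/\varepsilon=s$. Every nonempty $A$ disjoint from $V$ has $v_A\le\varepsilon$.

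Put $y_S=f_S^2\mathbf 1\{S\cap V=\emptyset\}$ and $\zeta_A=\sum_{S\supseteq A}\mathbb E[y_S\mid x_A]$. We show by downward induction on $|A|$ that $\zeta_A\le2^{d+2}\varepsilon v_A$ for nonempty $A$ disjoint from $V$. By the induction hypothesis, the condition of Lemma 2 holds with $\tau^2=2^{d+2}\varepsilon^2$. For $|A|=d$ that condition is vacuous. The lemma gives

$$\zeta_A\le v_A(\varepsilon+2^{d+1}\varepsilon)\le2^{d+2}\varepsilon v_A,$$

as required. The left side of (9) is at most $\sum_{i\notin V}\mathbb E\zeta_{\{i\}}\le2^{d+2}\varepsilon L\le dC_d/s$.

*Step 2: Passing from a dependent law to a product law.* Suppose the coordinates in $Q$ have been read. Let $g$ be the restriction of $f$ to the unread coordinates $U=Q^c$, and let $P'$ be their conditional law. For $S\subseteq U$ define

$$\bar g_S(t_S)=\int(\Delta_Sg)(t_S,x_{U\setminus S})\,dP'(x).$$

These are the ANOVA components, under $\mu$, of the order-$d$ function

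$$\bar g(t)=\int\Big[\int g\ d\bigotimes_{i\in U}(\delta_{x_i}+\delta_{t_i}-\mu_i)\Big]dP'(x).$$

Replace each factor by $a\delta_{x_i}+a\delta_{t_i}+(1-2a)\mu_i$. Each factor has total mass one, and $g$ is a sum of functions of at most $d$ variables. So for almost every $(x,t)$ the bracket becomes a polynomial in $a$ of degree at most $d$. It is bounded by one on $[0,1/2]$, where the factors are probability measures. Chebyshev's extremal inequality at $a=1$ gives $\|\bar g\|_\infty\le6^d$.

Applying Step 1 to $6^{-d}\bar g$, we obtain $V\subseteq U$ with $|V|\le s$ and

$$\sum_{\emptyset\ne S\subseteq U\setminus V}\|\bar g_S\|_2^2\le\delta:=36^ddC_d/s.$$

The procedure reads $V$ in the next round.

*Step 3: Iterating the spectral gap.* Define

$$G_r(U,x)=\sum_{S\subseteq U,\ |S|=r}E_S\big[(\Delta_Sf)^2\big](x),$$

so that $G_{d+1}=0$. Apply (G) to $x\mapsto(\Delta_Sg)(t_S,x_{U\setminus S})$, whose mean is $\bar g_S(t_S)$. Integrate over $t_S$ and sum over $S\subseteq U\setminus V$ of size $r\ge1$. Each set of size $r+1$ arises at most $r+1$ times, so

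$$\int G_r(U\setminus V,\cdot)\,dP'\le\sum_{S\subseteq U\setminus V,\ |S|=r}\|\bar g_S\|_2^2+\kappa(r+1)\int G_{r+1}(U,\cdot)\,dP'.\tag{10}$$

Let $U_j$ be the set still unread after $j$ rounds, and let $a_j=\mathbb E_PG_{d+1-j}(U_j,X)$. Then $a_0=0$, and (10) gives $a_j\le\delta+\kappa(d+1)a_{j-1}$.

After $d$ rounds, output the conditional mean of $f$ given the values read. By (G), the mean squared error is at most $\kappa a_d\le d(d+1)^{d-1}\kappa^d\delta$. For $P=\mu$, this conditional mean is the stated sum of components. ∎

## 4 Lower Bounds

We first show that none of the exponents in Corollary 4 can be improved.

**Proposition 6.** *Let $d\ge2$. In (6), the exponent $p_d$ cannot be decreased, even when $R$ is bounded, and the power $R^{2/d}$ cannot be decreased. For no $r>2$ is the left side bounded in terms of $\sum_S\|f_S\|_\infty^r$.*

**Proof.** Choose a $(d-1)$-linear form $B$ in $d-1$ groups of $s$ signs, with random coefficients $\pm1$. By Hoeffding's inequality and a union bound, some realization has $\|B\|_\infty\le Cs^{d/2}$. This is the Kahane–Salem–Zygmund construction. With $\chi_b$ as in (3) and disjoint blocks of signs $x^{(b)}$, put

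$$f=\frac1{Cs^{d/2}}\sum_{b=1}^K\chi_b(x_0)B(x^{(b)}).$$

Then $\|f\|_\infty\le1$. There are $Ks^{d-1}$ nonzero components, each with supremum norm $\asymp s^{-d/2}$ and $L_2$ norm $\asymp s^{-d/2}K^{-1/2}$.

For $K=s$ we have $R\asymp1$ and $s^d$ components of size $\asymp s^{-(d+1)/2}$, which proves the first claim. For all $K\ge s$, both sides of (6) have order $(K/s)^{1/d}$, which proves the second. For the third, take $K=\lceil s^{1+d(r-2)/2}\rceil$ and let $s\to\infty$. ∎

We now turn to learning. We observe $n$ independent copies of $(X,Y)$, with $X\sim\mu$ and $|Y|\le1$. The Bayes function for the squared loss is $f^*=\mathbb E[Y\mid X]$, and the excess risk of $\hat f$ is $\|\hat f-f^*\|_2^2$. For $p\in[p_d,2]$ put

$$\beta=1-\frac2{p(1+\alpha)},\qquad\gamma=\frac{\alpha}{(d+1)(1+\alpha)-2d/p},\qquad\psi(\nu)=\min\big(M^\beta\nu^{\frac\alpha{1+\alpha}},\ \nu^\gamma\big).$$

Then $\beta\ge0$, and since $2d/p\le d+1$,

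$$\gamma(1+d\beta)=\frac{\alpha}{1+\alpha},\qquad\frac{2d\gamma}{p}\le1.\tag{11}$$

Let $\mu$ be uniform on $[0,1]^N$, and let $\omega_1,\omega_2,\dots$ be the nonconstant Walsh functions in Paley order. Consider the kernels

$$k_S(x,x')=\prod_{i\in S}\sum_{j\ge1}\lambda_j\omega_j(x_i)\omega_j(x_i'),\qquad\lambda_j=\big(2j\log^2(ej)\big)^{-\alpha}.\tag{12}$$

They are centered. Since $\sum_j\lambda_j^{1/\alpha}\le1$, they are bounded by one and satisfy (4) with $c_0=1$.

**Theorem 7 (Minimax lower bound).** *For the kernels (12), every $p\in[p_d,2]$ and every estimator $\hat f$, there is a distribution with $X\sim\mu$, labels $\pm1$ and $f^*\in H_p$ such that*

$$\mathbb E\|\hat f-f^*\|_2^2\ge c\,\psi(1/n)\,\log^{-2\alpha}(en).$$

**Proof.** Let $s=\min(N,d\lceil n^\gamma\rceil)$ and $h=\lceil(ns^{-2d/p})^{1/(1+\alpha)}\rceil$. For $S\subseteq\{1,\dots,s\}$ of size $d$ and $j\le h$, define

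$$u_{S,j}(x)=\omega_j(x_{\min S})\prod_{i\in S,\ i\ne\min S}\omega_1(x_i).$$

These $m=h\binom sd$ functions are orthonormal and take the values $\pm1$. By (11),

$$h^{1+\alpha}\asymp ns^{-2d/p},\qquad m\asymp s^{d\beta}n^{\frac1{1+\alpha}}\asymp n\psi(1/n),\qquad sm\lesssim n.$$

For signs $\sigma$, let $f_\sigma=a\sum\sigma_{S,j}u_{S,j}$, where $a^2=c_1/(n\log^{2\alpha}(en))$ and $c_1$ is a small constant. Each component has squared Hilbert norm at most

$$Ca^2h^{1+\alpha}\log^{2\alpha}(en)\le Cc_1s^{-2d/p}.$$

Thus $f_\sigma\in H_p$ for small $c_1$.

All the $f_\sigma$ are constant on the cells of a common partition with at most $(2h)^s$ cells. For uniform $\sigma$, Hoeffding's inequality gives

$$\Pr\big(\|f_\sigma\|_\infty>1/2\big)\le2(2h)^s\exp\Big(-\frac1{8ma^2}\Big)\le\frac18,$$

again for small $c_1$, because $sm\lesssim n$ and $h\le n$. Lemma 11 in the appendix now gives the lower bound $ma^2/8$. ∎

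## 5 Excess Risk Bounds

The lower bound is attained, up to logarithms, by learning one weight per kernel. Fix $t>0$, put $\nu=(t+\log(4Mn))/n$, and assume $\nu\le1$. Let $\Theta$ consist of zero and the powers of two in $[1,1/\nu]$. For each $S$, let $(\hat f_S,\hat\vartheta_S)$ minimize

$$\frac1n\sum_{l=1}^n\big(Y_l-g(X_l)\big)^2+\frac{\|g\|_{\mathcal H_S}^2}{\vartheta}+256\,c_0\,\nu\,\vartheta^{1/\alpha}$$

over $\|g\|_{\mathcal H_S}\le1$ and $\vartheta\in\Theta$. The weight $\vartheta=0$ forces $g=0$. Set $\hat f=\sum_S\hat f_S$. This requires $O(M\log n)$ norm-constrained ridge regressions and no knowledge of $p$.

**Lemma 8.** *If $f^*\in H_2$, then with probability at least $1-e^{-t}$, for all $S$,*

$$\|\hat f_S-f_S^*\|_2^2\le C\min\Big(\|f_S^*\|_2^2,\ \|f_S^*\|_{\mathcal H_S}^{\frac2{1+\alpha}}\nu^{\frac\alpha{1+\alpha}}+\nu\Big).$$

The proof uses standard tools and is given in Appendix A. Combining the lemma with soft sparsity gives the following bound.

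**Theorem 9 (Excess risk).** *Let $X\sim\mu$, $|Y|\le1$ and $f^*\in H_p$ for some $p\in[p_d,2]$. With probability at least $1-e^{-t}$,*

$$\|\hat f-f^*\|_2^2\le C\min\big(M^\beta\nu^{\frac\alpha{1+\alpha}},\ \nu^\gamma\big).$$

**Proof.** The labels are bounded, so $\|f^*\|_\infty\le1$ and (7) applies. Let $m=\min(M,\lfloor\nu^{-d\gamma}\rfloor)$. The errors of the components are orthogonal. Use the second bound of Lemma 8 and Hölder's inequality on $\mathcal S_m$, and the first bound elsewhere. This gives

$$\|\hat f-f^*\|_2^2\lesssim m^\beta\nu^{\frac\alpha{1+\alpha}}+m\nu+m^{-1/d}\,\mathbf 1\{m<M\}.$$

By (11), the first term is at most $\psi(\nu)$. Also by (11), $m^{2/p}\nu\le1$, so the second term is at most the first. If $m<M$, then $\psi(\nu)=\nu^\gamma$ and the third term is at most $2\nu^\gamma$. ∎

Clipping $\hat f$ to $[-1,1]$ and taking $t=\log n$ gives the same bound in expectation.

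## 6 Discussion

We now relate these results to the local Rademacher bound and other earlier work, return to the choice of $p$, and examine the role of independence.

### 6.1 Local Rademacher vs. Soft Sparsity Bounds

Up to logarithms, the first term in Theorem 9 is the rate (2). Suzuki (2011) proved a matching minimax bound with Gaussian noise and no uniform bound on $f^*$. With bounded labels, (2) remains optimal only until $M\approx n^{d\gamma}$. Beyond that point, further kernels cost only a logarithm. On the unit ball of the sum kernel, the rate saturates at

$$n^{-\frac{\alpha}{(d+1)\alpha+1}}.$$

As $\alpha\to\infty$, this corresponds to the sample size $\varepsilon^{-(d+1)}\log N$ obtained on the cube by Eskenazis and Ivanisvili (2022). Estimating each component separately and discarding the small ones is also their strategy. Eskenazis et al. (2023) derive related learning bounds from junta theorems, and Biau (2026) treats total influence as a form of soft sparsity on the cube. For Hölder interaction models, Bhattacharya et al. (2023) give rates polynomial in $N$ and impose sparsity when $N\gtrsim n$.

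On the analytic side, Ivanisvili (2026) and Slote and Volberg (2026) obtain Bohnenblust–Hille constants that are polynomial in $d$ for a fixed alphabet. Ours are exponential in $d$ but uniform over all probability spaces. The nearest structure theorem on general product spaces known to us is that of Hatami (2012). It approximates Boolean-valued functions of small total influence by pseudo-juntas, whose relevant coordinates need not be found by few queries. Inequality (9) also extends the influence bound of Dinur et al. (2007) to every product space. Taking $s=\lceil2dC_d/\operatorname{Var}f\rceil$ shows that some $i$ has $\sum_{S\ni i}\|f_S\|_2^2\ge(\operatorname{Var}f)^2/(8dC_d)$.

### 6.2 Consequences for the Choice of the Norm Parameter $p$

Corollary 4 gives the intermediate exponents a structural meaning: $p=1$ belongs to additive models, $p=4/3$ to pairwise interactions, and $p\to2$ to growing order. The decay concerns the $L_2$ norms of the components, which are what the risk measures.

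An intermediate decay exponent does not force an intermediate regularizer. For $p=2$ and $\alpha=1$, the minimax rate at large $M$ is $n^{-1/(d+2)}$, and the ordinary sparse method attains it up to logarithms.

**Proposition 10.** *Let $X\sim P$, $|Y|\le1$, $f^*\in H_2$ and $n\ge2$. Assume one of the following:*

- *$P=\mu$, in which case put $\kappa=1$;*
- *$d\le2$, (G) holds, and the $\mu_i$ are the marginals of $P$.*

*Let $m=\lceil n^{d/(d+2)}\rceil$, and let $\hat f$ be the least squares estimator over $H_{1,3\sqrt m}$. With probability at least $1-1/n$,*

$$\|\hat f-f^*\|_{L_2(P)}^2\le C\kappa^2\,n^{-\frac1{d+2}}\log^4(enM).$$

**Proof.** The function $g=\sum_{S\in\mathcal S_m}f_S^*$ lies in $H_{1,\sqrt m}$. By (7), the remainder $u=f^*-g$ has $\|u\|_2^2\le Cm^{-1/d}$. This bounds the approximation error in the first case.

In the second case, form $\bar u_S$ as in the proof of Theorem 5, with $Q=\emptyset$. Since $d\le2$ and the marginals agree, $\bar u_S=u_S$ for nonempty $S$. Then (G) and (10), applied to $u$ with $V=\emptyset$, give $\operatorname{Var}_P(u)\le2\kappa^2\|u\|_2^2$. Moreover $|\mathbb E_Pu|\le1+\sqrt m$, so $g+\mathbb E_Pu\in H_{1,3\sqrt m}$. In both cases the approximation error is at most $C\kappa^2m^{-1/d}$.

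For the estimation error we use Theorem 1 of Srebro et al. (2010). Suppose the squared loss is at most $b$ on a class with best risk $L^*$ and worst-case Rademacher complexity $\mathcal R_n$. Then, with probability $1-\delta$, the empirical minimizer has risk at most $L^*+C(\sqrt{L^*}\,\eta+\eta^2)$, where $\eta^2=\mathcal R_n^2\log^3n+b\log(1/\delta)/n$. Here $L^*\le1$, $b\lesssim m$, and $\mathcal R_n^2\lesssim m\log(eM)/n$ (Cortes et al., 2010). Since $\sqrt{m/n}\asymp m^{-1/d}\asymp n^{-1/(d+2)}$, the claim follows. ∎

No fixed kernel can match this guarantee, by a familiar dimension count (cf. Kamath et al., 2020). For the kernels (12), the $M$ functions $\prod_{i\in S}\omega_1(x_i)$ are orthonormal, and they lie in $H_1$ after multiplication by $2^{-\alpha d/2}$. A kernel machine with a fixed kernel returns an element of a space of dimension at most $n$ that depends only on the inputs. Its excess risk, averaged over these targets, is therefore at least $2^{-\alpha d}(1-n/M)$. Learning the kernel thus reduces the sample size needed for fixed accuracy from linear to polylogarithmic in $M$.

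### 6.3 Discussion of the Independence Assumption

Assumption (U) alone does not imply soft sparsity. Let the inputs be the $N=2^l-1$ nonconstant characters of a uniform point of $\{-1,1\}^l$, with $l$ even, and use linear kernels. These inputs are pairwise independent. A bent function $b$ takes the values $\pm1$ and has all Fourier coefficients equal to $\pm2^{-l/2}$. Thus $(b-\mathbb Eb)/2$ is almost surely bounded by one, lies in $H_2$, and has $N$ components of equal size.

The restriction to $d\le2$ in the dependent case of Proposition 10 is also necessary. Use the kernels (12). Let $x_0$ be uniform and independent of $l$ independent pairs, each with density $1+\frac12\omega_1(x)\omega_1(x')$. Then (G) holds with $\kappa=3$. For any centered dyadic step function $\varphi$ bounded by one, the function

$$\varphi(x_0)\,\frac1l\sum_{j=1}^l\omega_1(x_{2j-1})\,\omega_1(x_{2j})$$

has order three, is bounded by one, and lies in $H_2$ for large $l$. It approaches $\varphi(x_0)/2$ in $L_2(P)$. As $\varphi$ is arbitrary, no learning rate can hold uniformly in $N$, although Theorem 5 still applies.

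Finally, the Bayes function itself must have order $d$. The majority of $N$ signs is bounded, but its best additive approximation has $N$ equal components whose total variance stays bounded away from zero.

## 7 Conclusion

We proved a sharp Bohnenblust–Hille inequality and an adaptive junta theorem whose constants do not depend on the underlying probability spaces. For MKL with independent inputs and a Bayes function in the unit ball of the sum kernel, bounded labels already imply soft sparsity, with an exponent set by the interaction order. This holds for arbitrary bounded centered kernels, and it removes the polynomial dependence on their number from the minimax risk.

Our risk bounds leave a gap of logarithmic factors. We also do not know whether $C_d$ can be made polynomial in $d$, as is possible for the Bohnenblust–Hille constant of each fixed alphabet.

## Appendix A. Lemmata and Proofs

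**Proof of Lemma 8.** Fix $S$ and let $\phi$ be the feature map of $k_S$. Put $J=\mathbb E\,\phi(X)\otimes\phi(X)$ and $b=\mathbb E\,Y\phi(X)$, with empirical versions $\hat J,\hat b$.

We use Bernstein's inequality in Hilbert space (Smale and Zhou, 2007, Lemma 2). If $\|\xi\|\le B$ and $\mathbb E\|\xi\|^2\le\sigma^2$, then with probability at least $1-2e^{-n\nu}$ the mean of $n$ independent copies lies within $2B\nu+\sqrt{2\sigma^2\nu}$ of $\mathbb E\xi$.

For nonzero $\vartheta\in\Theta$ let $T_\vartheta=(J+\vartheta^{-1})^{-1/2}$. Apply the inequality to $YT_\vartheta\phi(X)$ and to the Hilbert–Schmidt operator $T_\vartheta(\phi(X)\otimes\phi(X))$. In both cases $B^2\le\vartheta\le1/\nu$, and by (4) we may take $\sigma^2=c_0\vartheta^{1/\alpha}$. There are at most $n$ nonzero weights in $\Theta$. Hence, with probability at least $1-e^{-t}$, for all $S$ and all such $\vartheta$,

$$\max\big(\|T_\vartheta(\hat b-b)\|,\ \|T_\vartheta(\hat J-J)\|\big)\le\eta_\vartheta:=4\sqrt{c_0\nu\vartheta^{1/\alpha}}.$$

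The last term of the objective equals $16\eta_\vartheta^2$, where $\eta_0=0$.

Let $(g,\vartheta)$ be feasible. Put $\Phi=\|g-f_S^*\|_2^2+\|g\|_{\mathcal H_S}^2/\vartheta$, and define $\hat\Phi$ likewise for $(\hat f_S,\hat\vartheta_S)$. By orthogonality, the population risk of $g\in\mathcal H_S$ is $\|g-f_S^*\|_2^2$ plus a constant. Optimality of $(\hat f_S,\hat\vartheta_S)$ therefore gives

$$\hat\Phi+16\eta_{\hat\vartheta_S}^2\le\Phi+16\eta_\vartheta^2+\big\langle\hat f_S-g,\ (J-\hat J)(\hat f_S+g)-2(b-\hat b)\big\rangle.$$

Let $\bar\vartheta=\max(\vartheta,\hat\vartheta_S)$. If $\bar\vartheta=0$, the inner product vanishes. Otherwise $\|T_{\bar\vartheta}^{-1}(\hat f_S-g)\|^2\le2\hat\Phi+2\Phi$, so the inner product is at most

$$4\eta_{\bar\vartheta}\sqrt{2\hat\Phi+2\Phi}\le\tfrac12(\hat\Phi+\Phi)+16\eta_{\hat\vartheta_S}^2+16\eta_\vartheta^2.$$

In either case $\hat\Phi\le3\Phi+64\eta_\vartheta^2$.

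The choice $(g,\vartheta)=(0,0)$ gives the first bound. For the second, take $g=f_S^*$ and let $\vartheta$ be the largest power of two not exceeding $\max\big(1,(\|f_S^*\|_{\mathcal H_S}^2/\nu)^{\alpha/(1+\alpha)}\big)$. ∎

The next lemma is Assouad's argument, adapted to a cube with a few inadmissible vertices.

**Lemma 11.** *Let $u_1,\dots,u_m$ be orthonormal, let $a^2\le1/(16n)$, and put $f_\sigma=a\sum_j\sigma_ju_j$. Suppose $\|f_\sigma\|_\infty\le1/2$ for at least $7/8$ of the sign vectors. Then every estimator has $\mathbb E\|\hat f-f_\sigma\|_2^2\ge ma^2/8$ for one such $\sigma$, when the labels are $\pm1$ with conditional mean $f_\sigma$.*

**Proof.** For every $\sigma$, generate labels whose conditional mean is $f_\sigma$ clipped to $[-1/2,1/2]$. For neighboring sign vectors these means are within $2a$ in $L_2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the two sample distributions have divergence at most $\frac43n(2a)^2\le\frac13$. By Pinsker's inequality, their total variation distance is at most $1/2$.

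Put $\hat\sigma_j=\operatorname{sign}\langle\hat f,u_j\rangle$. For uniform $\sigma$, the expected number of wrong signs is at least $m/4$. Inadmissible sign vectors account for at most $m/8$ of it. Each wrong sign contributes at least $a^2$ to $\|\hat f-f_\sigma\|_2^2$. ∎

## References

L. Becker, O. Klein, J. Slote, A. Volberg, and H. Zhang. Dimension-free discretizations of the uniform norm by small product sets. *Inventiones Mathematicae*, 239, 2025.

S. Bhattacharya, J. Fan, and D. Mukherjee. Deep neural networks for nonparametric interaction models with diverging dimension. arXiv:2302.05851, 2023.

G. Biau. Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648, 2026.

R. Blei. *Analysis in Integer and Fractional Dimensions*. Cambridge University Press, 2001.

H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Annals of Mathematics*, 32, 1931.

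H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288, 2002.

C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. In *ICML*, 2010.

A. Defant, M. Mastyło, and A. Pérez. On the Fourier spectrum of functions on Boolean cubes. *Mathematische Annalen*, 374, 2019.

A. Defant, D. Galicer, M. Mansilla, M. Mastyło, and S. Muro. Support-sensitive Bohnenblust–Hille inequalities and local invariants on Hamming schemes. arXiv:2607.05594, 2026.

I. Dinur, E. Friedgut, G. Kindler, and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel Journal of Mathematics*, 160, 2007.

A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. In *STOC*, 2022.

A. Eskenazis, P. Ivanisvili, and L. Streck. Low-degree learning and the metric entropy of polynomials. *Discrete Analysis*, 2023:17, 2023.

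E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.

H. Hatami. A structure theorem for Boolean functions with small total influences. *Annals of Mathematics*, 176, 2012.

P. Ivanisvili. Polynomial growth of Bohnenblust–Hille constants on the Hamming cube. arXiv:2609.12427, 2026.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20, 2000.

M. Kloft and G. Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790, 2011.

M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien. $\ell_p$-norm multiple kernel learning. *JMLR*, 12, 2011.

V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. *Annals of Statistics*, 38, 2010.

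G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 5, 2004.

J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1, 1930.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 13, 2012.

J. Slote and A. Volberg. Polynomial Bohnenblust–Hille bounds for product of cyclic groups. arXiv:2609.07758, 2026.

S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26, 2007.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

T. Suzuki. Fast learning rate of $\ell_p$-MKL and its minimax optimality. arXiv:1103.5202, 2011.

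L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Annals of Probability*, 34, 2006.

M. Yuan and D.-X. Zhou. Minimax optimal rates of estimation in high dimensional additive models. *Annals of Statistics*, 44, 2016.
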